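# Online Reinforcement Learning with Linear $Q^\star$: Minimax Regret and Self-Generated Corruption

Claude

*Autonomous unpublished manuscript*

## Abstract

How much regret is unavoidable if all we know about an MDP is that its optimal action-value function is linear in $d$ given features? Lower bounds exponential in $\min\{d,H\}$, where $H$ is the horizon, have been known since 2021. The upper bounds that approach them need a simulator or deterministic dynamics. We study the online model with stochastic transitions. For every fixed $H$ and arbitrarily large action sets, we show that the minimax regret over $T$ episodes is $\widetilde\Theta(\min\{T,d^{(H+1)/2}\sqrt T\})$. For long horizons we obtain regret $(dH\log T)^{O(d)}\sqrt T$, and with $A$ actions we obtain $\exp(\widetilde O(\sqrt{H\log A}))\sqrt T$. These two bounds match known lower bounds up to logarithmic factors in the exponent.

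Our starting point is the reduction of Liu et al. (2024), which treats model error bounded by the learner's own regret as corruption. Linear $Q^\star$ produces such an error automatically: each layer of the MDP is a linear bandit corrupted by the layers after it.

## 1 Introduction

Linear realizability of $Q^\star$ is the most direct extension of the linear bandit model to reinforcement learning. It suffices for efficient learning in deterministic systems (Wen and Van Roy, 2013), but not in general. Weisz et al. (2021) proved a $2^{\Omega(\min\{d,H\})}$ lower bound even with a simulator. Wang et al. (2021) proved one for the online model even with a constant suboptimality gap.

These results leave the actual cost of online learning open. With a simulator, one can query a well-spread set of features in each layer and regress backwards, using about $d^{H+1}/\varepsilon^2$ queries for accuracy $\varepsilon$. An online learner may never see a state twice, and the Bellman backups of its estimates need not be linear. Importance sampling costs a factor $A^H$, and searching a net of parameters costs $\varepsilon^{-\Omega(d)}$. To our knowledge, no $\widetilde O(\sqrt T)$ regret bound with a coefficient depending only on $d$ and $H$ was known.

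We approach the problem through corruption-robust bandits. Liu et al. (2024) considered models whose error is at most $\rho$ times the suboptimality gap. The total error is then at most $\rho$ times the regret, so it can be given to a robust algorithm as a corruption budget. For small $\rho$, the resulting circular inequality can be solved. Under linear $Q^\star$ the same relation holds with $\rho=1$, which is too large for that argument. However, the error in a layer involves only the regret of *later* layers. The inequalities are therefore triangular, and the answer depends on how much each layer amplifies the corruption it receives.

Our contributions are the following.

1. In Section 4, we obtain regret $\widetilde O(d^{(H+1)/2}\sqrt T)$ for fixed $H$ and prove a matching lower bound.
2. In Section 5, we construct a linear predictor that amplifies one-sided corruption by only $1+2/H$. It gives regret $(dH\log T)^{O(d)}\sqrt T$, which is polynomial in $H$ for fixed $d$.
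3. In Section 6, we obtain regret $\exp(\widetilde O(\sqrt{H\log A}))\sqrt T$ with $A$ actions.

Section 2 defines the model and Section 3 gives the reduction. Appendix A discusses related work, and the remaining appendices contain the proofs.

## 2 Problem Setting and Preliminaries

The learner plays $T$ episodes in an unknown MDP with $H$ layers. The state space is arbitrary, and action sets are finite but of any size. The initial state $s_1^t$ may be chosen by an adaptive adversary. In layer $h$, the learner sees $s_h^t$, plays $a_h^t$, receives a random reward $r_h^t\ge0$, and moves to a random state $s_{h+1}^t$. The rewards along any trajectory sum to at most $1$.

**Assumption 1 (Linear $Q^\star$).** There are known features $\phi_h(s,a)\in\mathbb R^d$ with $\|\phi_h(s,a)\|\le1$, and unknown vectors $\theta_h$ with $\|\theta_h\|\le\sqrt d$, such that $Q_h^\star(s,a)=\langle\phi_h(s,a),\theta_h\rangle$ for all $h,s,a$.

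We assume nothing else about the transitions or the values of other policies. The regret is
$$\mathrm{Reg}_T=\sum_{t=1}^T\Big(V_1^\star(s_1^t)-\sum_{h=1}^Hr_h^t\Big).$$

**Notation.** Let $\phi_h^t=\phi_h(s_h^t,a_h^t)$, and let $\Delta_h^t=V_h^\star(s_h^t)-Q_h^\star(s_h^t,a_h^t)$ be the gap of the action played. For a confidence level $\delta\in(0,1)$, set
$$L=\log(8dHT/\delta)\ge2,\qquad \kappa=\sqrt{8dL}.$$
For fixed $H$, the notation $\widetilde O$ hides factors $L^{O(H)}$.

**Weighted ridge regression.** Given data $(\phi_s,y_s)$ and weights $w_s\in(0,1]$, define
$$\Lambda_t=I+\sum_{s<t}w_s\phi_s\phi_s^\top,\qquad \hat\theta_t=\Lambda_t^{-1}\sum_{s<t}w_s\phi_sy_s.$$

## 3 Two Views of the Later Layers: Regret and Corruption

**The regret viewpoint.** For any policy $\pi$, telescoping gives
$$Q_h^\pi(s,a)=\langle\phi_h(s,a),\theta_h\rangle-\mathbb E^\pi\Big[\sum_{h'>h}\Delta_{h'}\,\Big|\,s_h=s,\ a_h=a\Big].$$
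So the return observed from layer $h$ is linear up to an error equal to the learner's subsequent regret.

**The corruption viewpoint.** Optimistic algorithms bound their regret by the amount they overestimate. We pass this overestimate from layer to layer, because it is also nonnegative and involves only the next layer.

Each layer solves the following prediction problem. There is an unknown $\theta$ with $\|\theta\|\le\sqrt d$, and a subset $\Phi$ of the unit ball on which $\langle\phi,\theta\rangle\in[0,1]$. In round $t$, the predictor announces a function $U_t:\Phi\to\mathbb R$. An adversary picks $\phi_t\in\Phi$, and the predictor observes $\phi_t$ and
$$y_t=\langle\phi_t,\theta\rangle+\zeta_t+c_t.$$
The noise $\zeta_t\in[-1,1]$ has mean zero given the past and $\phi_t$. The corruption $c_t$ is arbitrary and may depend on $\zeta_t$.

The predictor is *optimistic* if $U_t(\phi)\ge\langle\phi,\theta\rangle$ for all $t$ and all $\phi\in\Phi$. Its *excess* in round $t$ is $u_t=U_t(\phi_t)-\langle\phi_t,\theta\rangle$.

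> **Algorithm 1: Stacked predictors**
>
> Run one predictor in each layer. In episode $t$:
>
> 1. Let $V_h^t(s)$ be $\max_aU_h^t(\phi_h(s,a))$ clipped to $[0,1]$, with $V_{H+1}^t=0$.
> 2. In each layer $h$, play an action maximizing $U_h^t(\phi_h(s_h^t,a))$.
> 3. After the episode, give predictor $h$ the feature $\phi_h^t$ and the label $y_h^t=r_h^t+V_{h+1}^t(s_{h+1}^t)$.

Labels are never recomputed. They have the required form $y_h^t=\langle\phi_h^t,\theta_h\rangle+\zeta_h^t+c_{h+1}^t$, where
$$\zeta_h^t=r_h^t+V_{h+1}^\star(s_{h+1}^t)-Q_h^\star(s_h^t,a_h^t),\qquad c_h^t=V_h^t(s_h^t)-V_h^\star(s_h^t).$$

**Proposition 1.** *If predictor $h$ is optimistic, then $V_h^t\ge V_h^\star$ everywhere, and*
$$c_h^t\ge0,\qquad c_h^t+\Delta_h^t\le u_h^t.$$
*Moreover, with probability at least $1-e^{-L}$, we have $\mathrm{Reg}_T\le\sum_{t,h}\Delta_h^t+\sqrt{2HLT}$.*

Thus the excess of a layer pays both for its own regret and for the corruption of the preceding layer. The last layer is uncorrupted, so all budgets can be computed backwards in advance. Table 1 shows how the amplification determines the regret.

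**Table 1.** Our results, with logarithmic factors suppressed. The last two lower bounds are on the number of samples needed for constant accuracy.

| Regime | Amplification | Regret upper bound | Lower bound |
|---|---|---|---|
| Fixed $H$ | $\sqrt d$ per layer | $d^{(H+1)/2}\sqrt T$ | $d^{(H+1)/2}\sqrt T$ (Theorem 4.3) |
| $H\ge d$ | $1+2/H$ per layer | $(dH)^{O(d)}\sqrt T$ | $2^{\Omega(d)}$ (Weisz et al., 2021) |
| $A$ actions | $d$ per block of layers | $e^{\widetilde O(\sqrt{H\log A})}\sqrt T$ | $2^{\Omega(\sqrt H)}$ if $d\ge H^2$, $A\ge\sqrt H$ (Weisz et al., 2022) |

## 4 Short Horizons

### 4.1 Upper bound

The choice of corruption measure matters. Liu et al. (2024) compare several measures. Total absolute corruption costs a factor $d$, whereas their root-mean-square measure $C_{\mathsf{sq}}$ costs only $\sqrt d$. To use the cheaper measure in every layer, we bound the excess in that same measure.

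**Lemma 4.1.** *Given $\Gamma\ge0$, use unit weights and predict*
$$U_t(\phi)=\langle\phi,\hat\theta_t\rangle+(\kappa+\Gamma)\|\phi\|_{\Lambda_t^{-1}}.$$
*With probability at least $1-e^{-L}$, the following implication holds. If $\sum_tc_t^2\le\Gamma^2$, then the predictor is optimistic and $(\sum_tu_t^2)^{1/2}\le\kappa(\kappa+\Gamma)$.*

Set $\Gamma_{H+1}=0$ and $\Gamma_h=\kappa(\kappa+\Gamma_{h+1})$. Layer $h$ uses this predictor with budget $\Gamma_{h+1}$.

**Theorem 4.2.** *With these predictors, Algorithm 1 satisfies, with probability at least $1-\delta$,*
$$\mathrm{Reg}_T\le5\,(8dL)^{(H+1)/2}\sqrt T.$$

The running time is that of $H$ copies of LinUCB.

### 4.2 Lower bound

**Theorem 4.3.** *There is a constant $n_0$ such that the following holds. Let $H\ge2$ and $n=d-1\ge\max\{n_0,400\log(10HT)\}$. For every learner, some MDP satisfying Assumption 1, with a fixed initial state, has*
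$$\mathbb E[\mathrm{Reg}_T]\ge\min\left\{\frac T{12},\ \frac n{600}\Big(\frac n{36\log(10HT)}\Big)^{(H-1)/2}\sqrt T\right\}.$$

The first $H-1$ layers follow Weisz et al. (2021) and Wang et al. (2021). They contain a hidden optimal action, and every wrong action shrinks the remaining signal by about $\sqrt d$.

To reach the exact exponent, we need the last layer to be as hard as a full $d$-dimensional linear bandit. We encode each possible hidden action by exponentially many last-layer parameters. A learner that has acquired a small constant times $d$ bits about the parameter then still knows little about the hidden action.

If the condition on $n$ fails, then $d=O(\log(HT))$, and powers of $d$ are absorbed by the logarithmic factors. Together with the standard linear bandit lower bound, the two theorems give minimax regret $\widetilde\Theta(\min\{T,d^{(H+1)/2}\sqrt T\})$ for every fixed $H$.

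## 5 Long Horizons

When $H$ is large, even a factor of $2$ per layer is too costly. We begin with the weighted estimator of He et al. (2022), whose amplification is of order $dL$, and then refine it.

**Lemma 5.1.** *Given $C\ge\sqrt T$, use the weights $w_t=\min\{1,\kappa/(C\|\phi_t\|_{\Lambda_t^{-1}})\}$. With probability at least $1-e^{-L}$, the condition $\sum_t|c_t|\le C$ implies*
$$\|\hat\theta_t-\theta\|_{\Lambda_t}\le2\kappa\ \text{ for all }t,\qquad \sum_t\|\phi_t\|_{\Lambda_t^{-1}}\le\tfrac34\kappa C.$$
*In that case, $U_t(\phi)=\langle\phi,\hat\theta_t\rangle+2\kappa\|\phi\|_{\Lambda_t^{-1}}$ is optimistic and has total excess at most $3\kappa^2C$.*

Regression amplifies corruption because it extrapolates. We therefore correct it by averaging residuals over nearby features. A grid of fixed width would lose the $\sqrt T$ rate. Our cells instead have width a small fraction of the current confidence width, so Lemma 5.1 charges all discretization error to a small fraction of $C$.

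Let $\eta=1/(32\kappa^2H)$ and $i_0=\lceil\log_2T\rceil$. Split the unit ball into the shells $2^{-i-1}<\|z\|\le2^{-i}$ for $0\le i<i_0$, and the central ball of radius $2^{-i_0}$. Partition each region of outer radius $r$ into at most $(3/\eta)^d$ *cells* of diameter at most $2\eta r$. The diameter $D(z)$ of the cell containing $z$ satisfies
$$D(z)\le4\eta(\|z\|+1/T).\tag{1}$$

> **Algorithm 2: Regression with local correction**
>
> 1. Run the estimator of Lemma 5.1 with budget $C$.
> 2. Start an *epoch* at $t=1$ and whenever $\det\Lambda_t>2\det\bar\Lambda$. At its start, set $(\bar\theta,\bar\Lambda)=(\hat\theta_t,\Lambda_t)$ and empty all cells.
> 3. Assign a feature $\phi$ to the cell of $z=\bar\Lambda^{-1/2}\phi$. Divide the rounds assigned to each cell into consecutive *stages* of lengths $n_1=H$ and $n_{j+1}=\lfloor(1+1/H)n_j\rfloor$.
> 4. If the cell of $\phi$ has no completed stage, predict $U_t(\phi)=1$. Otherwise, let $S$ be its last completed stage and predict
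> $$U_t(\phi)=\langle\phi,\bar\theta\rangle+\frac1{|S|}\sum_{s\in S}\big(y_s-\langle\phi_s,\bar\theta\rangle\big)+\sqrt{\frac{2L}{|S|}}+2\kappa D(z).$$

**Lemma 5.2.** *Let $C\ge\sqrt T$ and $M=14\sqrt d\,HL^2(768dHL)^{d/2}$. With probability at least $1-(2T+1)e^{-L}$, the following implication holds. If all $c_t\ge0$ and $\sum_tc_t\le C$, then Algorithm 2 is optimistic and*
$$\sum_tu_t\le(1+2/H)\,C+M\sqrt T.$$

Set $C_{H+1}=\sqrt T$ and $C_h=(1+2/H)C_{h+1}+M\sqrt T$. Layer $h$ uses Algorithm 2 with budget $C_{h+1}$.

**Theorem 5.3.** *With these predictors, Algorithm 1 satisfies, with probability at least $1-\delta$,*
$$\mathrm{Reg}_T\le(768\,dHL)^{d/2+3}\sqrt T.$$

The better of Theorems 4.2 and 5.3 gives regret $(dHL)^{O(\min\{d,H\})}\sqrt T$. Hence the $2^{\Omega(\min\{d,H\})}$ lower bounds are tight in the online model, up to a logarithmic factor in the exponent.

## 6 Few Actions

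Suppose every state has $A\ge2$ actions. Divide the layers into $J=\lceil H/b\rceil$ consecutive blocks of length at most $b$. We use regression only in the first layer of each block. The remaining actions in the block are chosen by an adversarial bandit algorithm, whose reward includes the optimistic value of the next block. That algorithm competes on the corrupted rewards directly, so its large factor $A^{b/2}$ does not multiply the corruption.

Fix a $1/(2HT)$-net of the ball of radius $\sqrt d$, of size at most $e^{dL}$. For each block, let $\Pi$ contain the policies that act greedily with respect to one net point in each layer after the first, with a fixed rule for ties. Define
$$K=A^{b-1},\qquad\gamma=(KT)^{-1/2},\qquad R=12HdL\sqrt{KT},$$
and the budgets $B_{J+1}=0$ and $B_j=3\kappa^2(2B_{j+1}+R)$.

> **Algorithm 3: Block $j$ in episode $t$**
>
> The block consists of layers $h,\dots,h'-1$. It keeps a distribution $p_t$ on $\Pi$, initially uniform, and the predictor of Lemma 5.1 with budget $2B_{j+1}+R$. The function $V_h^t$ is defined as in Algorithm 1.
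>
> 1. Act greedily with respect to the predictor in layer $h$. Then draw $\pi\sim p_t$ and follow it for the rest of the block.
> 2. Give the predictor the feature $\phi_h^t$ and the label $y_t=\sum_{l=h}^{h'-1}r_l^t+V_{h'}^t(s_{h'}^t)\in[0,2]$.
> 3. Let $E_t\subseteq\Pi$ be the set of policies that agree with the observed actions in layers $h+1,\dots,h'-1$. Set $\ell_t=1-y_t/2$ and
> $$\hat\ell_t(\pi)=\frac{\ell_t\,\mathbf 1\{\pi\in E_t\}}{p_t(E_t)+\gamma},\qquad p_{t+1}(\pi)\propto p_t(\pi)e^{-\gamma\hat\ell_t(\pi)}.$$

**Theorem 6.1.** *Let $m=48dL$ and $b=\lceil\sqrt{2H\log m/\log A}\,\rceil$. With probability at least $1-\delta$, Algorithm 3 satisfies*
$$\mathrm{Reg}_T\le Hm^2\exp\Big(\sqrt{2H\log A\,\log m}\Big)\sqrt T.$$

Weisz et al. (2022) show that planning to constant accuracy under linear $Q^\star$ needs $2^{\Omega(\min\{d^{1/4},\sqrt H\})}$ simulator queries once $A\ge\min\{d^{1/4},\sqrt H\}$. A planner can simulate an online learner. So for $d$ and $A$ polynomial in $H$, the exponent $\sqrt H$ is optimal up to logarithmic factors. We make no claim of computational efficiency for Algorithm 3.

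## 7 Open Problems

Our bounds for long horizons and for few actions are tight only up to logarithms in the exponent. For example, we do not know whether $H^{O(d)}$ in Theorem 5.3 can be replaced by $2^{O(d)}\mathrm{poly}(H)$. Our results also do not decide whether a constant number of actions permits polynomial regret.

# Appendices

## A Related Work

**Linear value functions.** Polynomial online guarantees are known under additional conditions. These include determinism (Wen and Van Roy, 2013), low variance together with a gap (Du et al., 2019), linear transitions (Jin et al., 2020), and Bellman completeness (Zanette et al., 2020).

Two earlier upper bounds are closest to ours. Weisz et al. (2021) show that $\widetilde O(H^5d^{H+1}/\varepsilon^2)$ simulator queries suffice; see also Du et al. (2020). Theorem 4.2 attains the same power of $d$ without a simulator. Kane et al. (2023) give an $\exp(\widetilde O(\sqrt H))$ algorithm for deterministic transitions and few actions. We borrow their division of the horizon into blocks.

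**Corruption and misspecification.** Gap-dependent misspecification was introduced by Liu et al. (2023), and its reduction to corruption is due to Liu et al. (2024). Root-mean-square error was studied by Foster et al. (2020). Lemma 4.1 uses the standard enlargement of a confidence ellipsoid, as in Zanette et al. (2020). Lemma 5.1 is the argument of He et al. (2022), reproved with the constants we need.

**Other techniques.** Zanette et al. (2019) control error growth by restricting extrapolation in a simulator setting. The $1+1/H$ recursion comes from tabular Q-learning (Jin et al., 2018), and our stage lengths are those of Zhang et al. (2020). Determinant doubling is from Abbasi-Yadkori et al. (2011). Algorithm 3 combines the trajectory reuse of Kearns et al. (1999) with the implicit exploration of Neu (2015). The encoding in our lower bound adapts the random coding idea of Wyner (1975).

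## B Proof of Proposition 1

Since $V_h^\star\in[0,1]$, clipping preserves optimism. Thus $V_h^t\ge V_h^\star$ and $c_h^t\ge0$. The action is greedy and $U_h^t(\phi_h^t)\ge0$, so
$$c_h^t+\Delta_h^t=V_h^t(s_h^t)-Q_h^\star(s_h^t,a_h^t)\le U_h^t(\phi_h^t)-\langle\phi_h^t,\theta_h\rangle=u_h^t.$$

Next, $\Delta_h^t-\zeta_h^t=V_h^\star(s_h^t)-r_h^t-V_{h+1}^\star(s_{h+1}^t)$. Summing gives $\mathrm{Reg}_T=\sum_{t,h}(\Delta_h^t-\zeta_h^t)$. By the Bellman equation, the $\zeta_h^t$ are martingale differences, and they lie in $[-1,1]$. Azuma's inequality finishes the proof. ∎

## C Proofs of Lemma 4.1 and Theorem 4.2

Suppose each weight $w_t$ is determined by the past and $\phi_t$. We apply Theorem 1 and Lemma 11 of Abbasi-Yadkori et al. (2011) to the features $\sqrt{w_t}\phi_t$ and the noise $\sqrt{w_t}\zeta_t$. They state that
$$\Big\|\sum_{s<t}w_s\phi_s\zeta_s\Big\|_{\Lambda_t^{-1}}^2\le\log\det\Lambda_t+2L,\qquad \sum_{t=1}^Tw_t\|\phi_t\|_{\Lambda_t^{-1}}^2\le2\log\det\Lambda_{T+1}.$$
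The first inequality holds for all $t$ simultaneously with probability at least $1-e^{-L}$. The second always holds.

We have $\log\det\Lambda_{T+1}\le dL$, $\|\theta\|_{\Lambda_t^{-1}}\le\sqrt d$, and $\sqrt d+\sqrt{3dL}\le\kappa$. On the above event, therefore,
$$\|\hat\theta_t-\theta\|_{\Lambda_t}\le\kappa+\Big\|\sum_{s<t}w_s\phi_sc_s\Big\|_{\Lambda_t^{-1}},\tag{2}$$
$$\sum_tw_t\|\phi_t\|_{\Lambda_t^{-1}}^2\le\kappa^2/4.\tag{3}$$

**Proof of Lemma 4.1.** Let $X$ be the matrix with rows $\phi_s^\top$ for $s<t$. Since $X(I+X^\top X)^{-1}X^\top\preceq I$, the last term of (2) is at most $(\sum_sc_s^2)^{1/2}\le\Gamma$. Hence the predictor is optimistic, and $u_t\le2(\kappa+\Gamma)\|\phi_t\|_{\Lambda_t^{-1}}$. Square, sum over $t$, and use (3). ∎

**Proof of Theorem 4.2.** Intersect the events of Lemma 4.1 for all layers with the event of Proposition 1. The failure probability is at most $(H+1)e^{-L}\le\delta$.

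We show by backward induction that $\sum_t(c_h^t)^2\le\Gamma_h^2$. This holds for $h=H+1$, since $c_{H+1}^t=0$. If it holds for $h+1$, then predictor $h$ is optimistic and $\sum_t(u_h^t)^2\le\Gamma_h^2$. Proposition 1 gives the claim for $h$. It also gives $\sum_t\Delta_h^t\le\Gamma_h\sqrt T$ by Cauchy–Schwarz.

Since $\kappa\ge2$, we have $\Gamma_h=\kappa^2+\dots+\kappa^{H-h+2}\le2\kappa^{H-h+2}$, and so $\sum_h\Gamma_h\le4\kappa^{H+1}$. Finally, $\sqrt{2HL}\le\kappa^{H+1}$. ∎

## D Proof of Theorem 4.3

In this appendix, set
$$N=10HT,\qquad\sigma=2\sqrt{\frac{\log N}n}\le\frac1{10},\qquad\varepsilon=\min\Big\{\frac14,\frac n{200\sqrt T(3\sigma)^{H-1}}\Big\},\qquad\nu=\varepsilon(3\sigma)^{H-1}.$$
We show that the expected regret is at least $\varepsilon T/3$, which is the claimed bound.

**Step 1: Vectors and weights.** There are unit vectors $v_1,\dots,v_N\in\mathbb R^n$ with
$$\sigma\le\langle v_a,v_{a'}\rangle\le3\sigma\qquad\text{for }a\ne a'.$$
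To see this, draw independent coordinates in $\{\pm n^{-1/2}\}$ with mean $\sqrt{2\sigma/n}$. Each inner product has mean $2\sigma$. By Hoeffding's inequality, each of the $\binom N2$ pairs fails with probability at most $2e^{-n\sigma^2/2}=2/N^2$.

Call a sequence over $[N]$ *admissible* if consecutive entries differ. For a nonempty admissible sequence, define
$$\omega(a_1,\dots,a_h)=\varepsilon\prod_{l<h}\langle v_{a_l},v_{a_{l+1}}\rangle.$$
Sequences of length $H$ have weight at most $\nu$.

**Step 2: The code.** Let $\mathcal P$ be the set of functions on $\{\pm1\}^n$ of the form
$$p(x)=\prod_{t=1}^T\Big(\frac12\pm\frac{\omega_t\langle y_t,x\rangle}n\Big),$$
where each $y_t\in\{\pm1\}^n$ and each $\omega_t$ is the weight of an admissible sequence of length $H$. Then $|\mathcal P|\le(2N^H2^n)^T$. Write $\mathbb E_x$ for the average over the cube, and put $\bar p=\mathbb E_xp(x)$ and $\lambda=e^{n/200}$.

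We claim that there are disjoint sets $\mathcal X_1,\dots,\mathcal X_N\subseteq\{\pm1\}^n$ with two properties.

- **(a)** Distinct points $x,y$ of their union satisfy $\langle x,y\rangle\le n/3$.
- **(b)** For every $i\in[N]$ and $p\in\mathcal P$,
$$\frac1{|\mathcal X_i|}\sum_{x\in\mathcal X_i}p(x)\ge\mathbb E_x\min\{p(x),\lambda\bar p\}-\frac{\bar p}{10}.$$

Draw $\lceil e^{n/50}\rceil$ independent uniform points for each set. Since $N\le e^{n/400}$, the probability that some two draws have inner product above $n/3$ is at most $4e^{n/200+n/25-n/18}$. This tends to zero as $n$ grows.

For (b), apply Hoeffding's inequality to $\min\{p,\lambda\bar p\}\in[0,\lambda\bar p]$. A given pair $(i,p)$ fails with probability at most $\exp(-e^{n/100}/50)$. The logarithm of the number of pairs is at most $4HTn\le ne^{n/400}$. Both properties therefore hold with positive probability when $n\ge n_0$. Fix such sets.

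**Step 3: The MDPs.** The states in layer $h$ are the admissible sequences of length $h-1$, together with an absorbing state that has zero rewards and zero features. The initial state is the empty sequence. At a sequence $s$, the actions and features are as follows.

- If $h<H$, the actions are those $a$ for which $(s,a)$ is admissible. The feature is $(\frac12,\ \omega(s,a)v_a)$.
- If $h=H$, the actions are the pairs $(a,y)$ with $(s,a)$ admissible and $y\in\mathcal X_a$. The feature is $(\frac12,\ \omega(s,a)y/\sqrt n)$.

An instance is specified by $i\in[N]$ and $x\in\mathcal X_i$. In a layer $h<H$, action $i$ pays $\frac12+\omega(s,i)$ and leads to the absorbing state. Any other action $a$ pays zero and leads to $(s,a)$. In layer $H$, action $(a,y)$ pays a Bernoulli reward with mean $\frac12+\omega(s,a)\langle y,x\rangle/n$.

We verify Assumption 1 with $\theta_h=(1,v_i)$ for $h<H$ and $\theta_H=(1,x/\sqrt n)$. The norm and reward bounds are immediate.

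Consider a state $s$ in a layer $h\ge2$ whose last entry is $a'\ne i$. The action $i$, or $(i,x)$ if $h=H$, has linear value
$$\tfrac12+\omega(s)\langle v_{a'},v_i\rangle\ge\tfrac12+\sigma\,\omega(s).\tag{4}$$
Every other action has linear value at most $\frac12+\omega(s)\cdot3\sigma\cdot\frac13$. This uses $3\sigma\le\frac13$ when $h<H$, and property (a) when $h=H$. So the largest linear value at $s$ is the left side of (4), which equals the linear value of the action leading to $s$.

This verifies the Bellman equation for every action $a'\ne i$ before layer $H$, at every sequence. For action $i$, for the last layer, and for the absorbing state, it holds by definition. The linear values therefore equal $Q^\star$.

In particular, $V_1^\star=\frac12+\varepsilon$, and each first action other than $i$ has gap at least $(1-3\sigma)\varepsilon\ge2\varepsilon/3$.

Say that a run *avoids* $i$ if it never plays $i$ before layer $H$. Draw $i$ uniformly from $[N]$, and then $x$ uniformly from $\mathcal X_i$. Expected regret equals the expected sum of gaps, so it suffices to show that the run avoids $i$ with probability at least $1/2$. By averaging, we may assume that the learner is deterministic.

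**Step 4: Information about $x$.** For any $x\in\{\pm1\}^n$, consider an auxiliary environment in which no action is special. Every action before layer $H$ pays zero and extends the sequence, and the last-layer rewards are as above.

The run in this environment is determined by the string $r\in\{0,1\}^T$ of last-layer rewards. Let $p_r(x)$ be the probability of $r$. Then $p_r\in\mathcal P$. A run that avoids $i$ has the same probability here as in the instance $(i,x)$.

For this step, let $x$ be uniform on the whole cube. Flipping one bit changes each reward mean by at most $2\nu/n$, and all means lie in $[\frac14,\frac34]$. The KL divergence between the laws of $r$ at neighboring points is thus at most
$$T\cdot\frac{16}3\Big(\frac{2\nu}n\Big)^2\le\frac{22T\nu^2}{n^2}.$$
By independence of the bits and convexity of KL divergence, the mutual information satisfies
$$I(x;r)\le\sum_jI(x_j;r\mid x_{-j})\le\frac{22T\nu^2}n\le\frac{22n}{40000}.$$

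The variable $\log(p_r(x)/\bar p_r)$ has mean $I(x;r)$. Its negative part has mean at most $1$, since $u\log(1/u)\le1$ on $(0,1]$. Markov's inequality gives, for $n\ge n_0$,
$$q:=\sum_r\mathbb E_x\big[p_r(x)\mathbf 1\{p_r(x)>\lambda\bar p_r\}\big]\le\frac{I(x;r)+1}{n/200}\le0.3.$$

**Step 5: Conclusion.** By (b), the average of $p_r$ over $\mathcal X_i$ is at least
$$0.9\,\bar p_r-\mathbb E_x\big[p_r(x)\mathbf 1\{p_r(x)>\lambda\bar p_r\}\big].$$
Sum this over the strings $r$ whose runs avoid $i$, and then average over $i$. Each run avoids at least $N-HT=0.9N$ indices, and $\sum_r\bar p_r=1$. The probability of avoiding $i$ is therefore at least $0.81-q>1/2$. ∎

## E Proofs of Lemmas 5.1 and 5.2 and Theorem 5.3

**Proof of Lemma 5.1.** Since $\Lambda_t\succeq\Lambda_s$ for $s<t$, the last term of (2) is at most
$$\sum_s|c_s|\,w_s\|\phi_s\|_{\Lambda_s^{-1}}\le\kappa.$$
This proves the confidence bound. Considering the cases $w_t=1$ and $w_t<1$ separately gives
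$$\|\phi_t\|_{\Lambda_t^{-1}}\le\sqrt{w_t}\,\|\phi_t\|_{\Lambda_t^{-1}}+\frac C\kappa\,w_t\|\phi_t\|_{\Lambda_t^{-1}}^2.$$
By (3), the sum over $t$ is at most $\kappa\sqrt T/2+\kappa C/4\le\frac34\kappa C$. Optimism follows from the confidence bound, and so does $u_t\le4\kappa\|\phi_t\|_{\Lambda_t^{-1}}$. ∎

**Proof of Lemma 5.2.** At most $T$ stages are opened. The full length $n$ of a stage is known when it opens, and whether round $t$ belongs to it is known before $\zeta_t$ is drawn. By Azuma's inequality, its noise sum has absolute value at most $\sqrt{2nL}$, except with probability $2e^{-L}$. Assume this holds for all stages, together with the event of Lemma 5.1.

*Optimism.* Within an epoch, define the residual $e(\phi)=\langle\phi,\theta-\bar\theta\rangle$. Since $\|\theta-\bar\theta\|_{\bar\Lambda}\le2\kappa$, it is $2\kappa$-Lipschitz as a function of $z=\bar\Lambda^{-1/2}\phi$.

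The default prediction $1$ is optimistic. For a prediction based on a stage $S$, write $\mathrm{avg}$ for the average over $s\in S$. Then
$$U_t(\phi)-\langle\phi,\theta\rangle=\underbrace{\mathrm{avg}\,c_s}_{\textbf{Corruption}}+\underbrace{\mathrm{avg}\,\zeta_s+\sqrt{2L/|S|}}_{\textbf{Noise}}+\underbrace{\mathrm{avg}\,e(\phi_s)-e(\phi)+2\kappa D(z)}_{\textbf{Discretization}}.$$
All three terms are nonnegative, which proves optimism. We now sum each term over the rounds, with $\phi=\phi_t$.

*Corruption.* A completed stage $S$ is used only during the next stage of its cell, which has at most $(1+1/H)|S|$ rounds. Stages are disjoint, so the total is at most $(1+1/H)C$.

*Discretization.* Within an epoch, $\Lambda_t\succeq\bar\Lambda$ and $\det\Lambda_t\le2\det\bar\Lambda$. Hence $\Lambda_t\preceq2\bar\Lambda$, and $\|z_t\|\le\sqrt2\,\|\phi_t\|_{\Lambda_t^{-1}}$. Each term is at most $4\kappa D(z_t)$. By (1) and Lemma 5.1, the total is at most
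$$16\kappa\eta\Big(\tfrac{3\sqrt2}4\kappa C+1\Big)\le32\kappa^2\eta C=C/H.$$

*Noise and default predictions.* Consider a stage, possibly incomplete, that contains $k$ rounds. If it is the first stage of its cell, its total excess is at most $k\le\sqrt{Hk}$. Otherwise, the preceding stage has length at least $k/2$, so the noise terms sum to at most $4\sqrt{Lk}$. By Cauchy–Schwarz, these contributions total at most $4\sqrt{HLTN_{\rm st}}$, where $N_{\rm st}$ is the number of stages.

There are at most $1+dL/\log2\le2dL$ epochs. Each has at most $2L(3/\eta)^d$ cells. Stage lengths grow by a factor of at least $1+1/(2H)\ge e^{1/(3H)}$, so a cell has at most $2+3H\log T\le3HL$ stages. Since $3/\eta=768dHL$,
$$N_{\rm st}\le12dHL^3(768dHL)^d.$$
This gives $4\sqrt{HLTN_{\rm st}}\le M\sqrt T$. Adding the three totals proves the lemma. ∎

**Proof of Theorem 5.3.** The events of Lemma 5.2 for all layers and the event of Proposition 1 fail with total probability at most $(H(2T+1)+1)e^{-L}\le\delta$.

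On their intersection, suppose $c_{h+1}^t\ge0$ for all $t$ and $\sum_tc_{h+1}^t\le C_{h+1}$. This holds for $h=H$. Lemma 5.2 and Proposition 1 then give $c_h^t\ge0$ and $\sum_t(c_h^t+\Delta_h^t)\le C_h$. By backward induction, these bounds hold in every layer.

Since $(1+2/H)^H\le e^2$, we have $C_h\le e^2(1+HM)\sqrt T$. Therefore
$$\mathrm{Reg}_T\le e^2H(1+HM)\sqrt T+\sqrt{2HLT}\le(768dHL)^{d/2+3}\sqrt T.\qquad∎$$

## F Proof of Theorem 6.1

Fix block $j$, with layers $h,\dots,h'-1$. Let $\mathbb E_t$ condition on everything up to the choice of $a_h^t$, before the block draws its policy. The function $V_{h'}^t$ is already determined at that point. Write $Q_t=Q_h^\star(s_h^t,a_h^t)$.

Let $\bar\pi\in\Pi$ use a net point nearest to $\theta_l$ in each layer $l$. Its gap is at most $1/(HT)$ at every state. Let $\bar\ell_t$ be the conditional expectation of $1-y_t/2$ if the block follows $\bar\pi$ in episode $t$.

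**Step 1: Competing with $\bar\pi$.** Put $q_t=p_t(E_t)$ and $X_t=1/(q_t+\gamma)$.

Take as a reference law the block trajectory obtained by playing uniformly random actions after layer $h$. Relative to this law, the learner's trajectory has density $K'q_t$, and the trajectory of $\bar\pi$ has density $K'\mathbf 1\{\bar\pi\in E_t\}$. Here $K'=A^{h'-h-1}\le K$. Since $p_t(\bar\pi)>0$, it follows that
$$\mathbb E_tX_t\le K,\qquad\mathbb E_t\big[\ell_t\mathbf 1\{\bar\pi\in E_t\}/q_t\big]=\bar\ell_t.$$

Since $\gamma X_t\le1$, we have $\mathbb E_te^{\gamma X_t}\le1+2\gamma K\le e^{2\gamma K}$. The inequality $x/(1+x)\le\log(1+x)$ gives
$$\gamma\hat\ell_t(\bar\pi)\le\log\big(1+\gamma\ell_t\mathbf 1\{\bar\pi\in E_t\}/q_t\big),$$
and hence $\mathbb E_te^{\gamma\hat\ell_t(\bar\pi)}\le e^{\gamma\bar\ell_t}$. Apply Markov's inequality to the two resulting supermartingales. With probability at least $1-2e^{-L}$,
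$$\gamma\sum_tX_t\le2\gamma KT+L,\qquad\sum_t\hat\ell_t(\bar\pi)\le\sum_t\bar\ell_t+\frac L\gamma.$$

Exponential weights with nonnegative losses satisfies
$$\sum_t\langle p_t,\hat\ell_t\rangle\le\sum_t\hat\ell_t(\bar\pi)+\frac{\log|\Pi|}\gamma+\frac\gamma2\sum_t\langle p_t,\hat\ell_t^2\rangle.$$
Here $\langle p_t,\hat\ell_t\rangle\ge\ell_t-\gamma X_t$, $\langle p_t,\hat\ell_t^2\rangle\le X_t$, and $\log|\Pi|\le HdL$. Combining these bounds,
$$\sum_t(\ell_t-\bar\ell_t)\le\frac{HdL+L}\gamma+3\gamma KT+\frac32L\le5HdL\sqrt{KT}.\tag{5}$$

**Step 2: The corruption of the labels.** Define
$$Z_t=\sum_{l=h}^{h'-1}r_l^t+V_{h'}^\star(s_{h'}^t)\in[0,1],\qquad\zeta_t=Z_t-\mathbb E_tZ_t,\qquad g_t=Q_t-\mathbb E_tZ_t\ge0.$$
The label is
$$y_t=Q_t+\zeta_t+(c_{h'}^t-g_t).\tag{6}$$
So it fits the prediction problem of Section 3, with corruption $c_{h'}^t-g_t$.

For every block, assume (5), the event of Lemma 5.1, and the Azuma bound $\sum_t\zeta_t\le\sqrt{2LT}$. The total failure probability is at most $4He^{-L}\le\delta$.

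**Step 3: Backward induction.** Suppose $V_{h'}^t\ge V_{h'}^\star$ everywhere for all $t$, and $\sum_tc_{h'}^t\le B_{j+1}$. Both statements hold for $j=J$.

Optimism and the gap bound for $\bar\pi$ imply $2(1-\bar\ell_t)\ge Q_t-1/T$. Thus (5) gives
$$\sum_t(Q_t-y_t)\le10HdL\sqrt{KT}+1.\tag{7}$$
By (6) and (7), $\sum_tg_t\le B_{j+1}+R$. The total absolute corruption is therefore at most $2B_{j+1}+R$, which is the predictor's budget and is at least $\sqrt T$.

Lemma 5.1 now shows that the predictor is optimistic, with total excess at most $B_j$. The first part of Proposition 1 uses only greedy play in layer $h$. It gives $V_h^t\ge V_h^\star$ and $\sum_t(c_h^t+\Delta_h^t)\le B_j$, which completes the induction.

**Step 4: Summing over blocks.** By (7), the contribution of block $j$ to the regret is
$$\sum_t\big(V_h^\star(s_h^t)-Z_t\big)=\sum_t\big(\Delta_h^t+Q_t-y_t+c_{h'}^t\big)\le B_j+R+B_{j+1}\le2B_j.$$
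These contributions telescope to $\mathrm{Reg}_T$.

Since $m=6\kappa^2$, we have $B_j=mB_{j+1}+mR/2$, and so $B_j\le Rm^{J-j+1}$. Using $J\le H/b+1$,
$$\mathrm{Reg}_T\le4Rm^J\le Hm^2A^{(b-1)/2}m^{H/b}\sqrt T.$$
By the choice of $b$, both $\frac{b-1}2\log A$ and $\frac Hb\log m$ are at most $\sqrt{(H/2)\log A\log m}$. This proves the theorem. ∎
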